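# A lower bound for greedy formulations of the assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The ranking model of Faigle, Kern and Peis describes a large class of covering linear programs that a greedy algorithm solves for all non-negative costs. We show that the assignment problem has no small formulation in this model. Suppose that an affine map turns every non-negative weighting of $K_{n,n}$ into a cost vector whose greedy value is the minimum weight of a perfect matching. Then the ground set of the program has $2^{\Omega(n^{1/5})}$ elements. No assumption is made on the number of constraints, on their right-hand sides, or on the effort needed to compute the ranking. We also treat formulations on which the local ratio (or primal-dual) method has inequalities of effectiveness $\alpha$ at its disposal. These need at least $2^{\lfloor n^{1/14}/(20\sqrt\alpha)\rfloor}/n$ elements. So that method cannot certify the ratio $n^{1/7-\varepsilon}$ on any linear formulation of polynomial size.

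## 1 Introduction

Minimum spanning trees, shortest paths and minimum arborescences can be found by raising dual variables that are never lowered again. The assignment problem is solved differently: the Hungarian method keeps revising its earlier decisions. Is this a property of the problem, or only of the way in which we write it down?

The question has substance because the range of the greedy algorithm has grown steadily since Edmonds' [6] work on polymatroids (see Hoffman [11], Frank [9] and Fujishige [10]). Faigle, Kern and Peis [8] unified these developments in a ranking model. They proved that the greedy algorithm is always optimal precisely when an associated functional is concave, and they pointed out that this condition does not depend on supermodularity. The model admits exponentially many constraints and arbitrary right-hand sides. Moreover, additional variables can make a problem greedy that was not greedy before. The assignment problem, for instance, is a shortest path problem in a digraph with $n2^{n-1}$ arcs. It is therefore conceivable that a cleverer choice of polynomially many variables makes augmenting paths unnecessary.

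Our main result (Theorem 2.1) rules this out for all affine reductions that are valid for every non-negative weighting. Any such reduction to a convex ranking structure needs $2^{\Omega(n^{1/5})}$ elements. The proof uses only one feature of the greedy algorithm: it relies on inequalities that are tight for all minimal solutions. If these inequalities need only be tight up to a factor $\alpha$, one obtains the condition behind the local ratio and primal-dual approximation algorithms (Bertsimas and Teo [3], Bar-Yehuda and Rawitz [2]). We prove a superpolynomial bound in this setting too, for $\alpha$ up to $n^{1/7-\varepsilon}$.

We know of no earlier superpolynomial bound of this kind, and the known bounds for related models do not imply one. Extension complexity counts inequalities. It is small for the assignment problem, but exponential for some matroid polytopes (Rothvoß [18]), which are greedy as they stand. Pure dynamic programs for the assignment problem have exponential size (Jerrum and Snir [13]; see Hertrich and Stargalla [12] for circuits with scalar multiplications). The same is true for minimum spanning trees, however (Jukna and Seiwert [14]). Finally, the bounds of Borodin, Cashman and Magen [4] for primal-dual algorithms, and of Buresh-Oppenheim, Davis and Impagliazzo [5] for matching, concern algorithms that see their input item by item. A ranking structure may be designed with complete knowledge of the graph, and the greedy algorithm sees all weights.

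The tools of the proof come from communication complexity. As in Raz and Wigderson [15], we play perfect matchings against vertex colourings that admit none. The passage from a small linear-algebraic representation to a polynomial of low degree follows the pattern of Razborov's [16] work on symmetric predicates and of the span program bounds of Robere, Pitassi, Rossman and Cook [17]. Symmetrization to two variables goes back to Aaronson and Shi [1]. The difficulty here is that the greedy algorithm only speaks about *minimal* completions of a set of free edges, and these are rare. In Sect. 3 we construct a rich supply of them from circulations. Sect. 4 produces the polynomial, and Sect. 5 shows that it cannot exist. Sect. 6 gives consequences and states what the theorem does not cover.

## 2 Greedy formulations

### 2.1 The ranking model

We recall the model of [8]. Let $\mathcal F$ be a family of non-empty subsets of a finite set $N$, let $v:\mathcal F\to\mathbb R_+$, and put $v(\emptyset)=0$. For $c\in\mathbb R^N_+$, consider the linear program

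$$\min\ \langle c,x\rangle\quad\text{s.t.}\quad x\in\mathbb P_+(v)=\{x\in\mathbb R_+^N\mid x(F)\ge v(F)\ \ \forall F\in\mathcal F\}\tag{1}$$

and its dual

$$\max\ \langle v,y\rangle\quad\text{s.t.}\quad y\ge0,\quad \sum_{F\ni p}y_F\le c_p\ \ \forall p\in N.\tag{2}$$

A *ranking function* $\mu$ assigns to each $X\subseteq N$ a set $\mu(X)\subseteq X$ in $\mathcal F\cup\{\emptyset\}$ of largest value. The *greedy algorithm* starts with $X=N$ and $y=0$. While $\mu(X)\neq\emptyset$, it picks an element $p\in\mu(X)$ of smallest current cost, with ties broken by a fixed order on $N$. It sets $y_{\mu(X)}$ equal to that cost, subtracts this amount from the costs of all elements of $\mu(X)$, and removes $p$ from $X$.

The *greedy functional* is $v_\mu(c)=\langle v,y\rangle$ for $c\ge0$ and $v_\mu(c)=-\infty$ otherwise. We call $(\mathcal F,v,\mu)$ *convex* if $y$ is optimal for (2) for every $c\ge0$. By [8, Theorem 5.1], this is equivalent to the definition given there and to the concavity of $v_\mu$.

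### 2.2 Effective inequalities

A *covering system* on $N$ is a non-empty set $S\subseteq\mathbb R_+^N$ that is closed under increasing coordinates. It need not be convex, so integer programs are included. Let $X\subseteq N$. We think of the elements outside $X$ as being free of charge.

- $X$ is *blocking* if no $x\in S$ vanishes on $X$.
- A point $x\in S$ is *$X$-minimal* if there is no $x'\in S$ with $x'|_X\le x|_X$ and $x'|_X\ne x|_X$.
- A vector $a\in\mathbb R_+^N$ with support in $X$ is *$\alpha$-effective* for $X$ if $\langle a,x\rangle\ge1$ for all $x\in S$ and $\langle a,x\rangle\le\alpha$ for all $X$-minimal $x\in S$.

For $\alpha\geq1$, we say that $S$ is *$\alpha$-greedy* if every blocking set has an $\alpha$-effective vector.

*Remark* This is the hypothesis in the standard analysis of local ratio and primal-dual algorithms with reverse deletion [2,3]. Such an algorithm repeatedly subtracts from the cost vector a multiple of a vector that is effective for the current support. We only use the existence of effective vectors, so it does not matter how they are found.

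**Proposition 2.1** *If $(\mathcal F,v,\mu)$ is convex, then $\mathbb P_+(v)$ is $1$-greedy.*

*Proof* Let $X$ be blocking, and run the greedy algorithm on any $c\geq0$ with support exactly $X$. As long as the ranked set contains an element outside $X$, the algorithm removes such an element and changes no cost. So it reaches a set $X'\supseteq X$ with $F:=\mu(X')\subseteq X$, and $F$ depends only on $X$. Since $X$ is blocking, it contains a set of positive value. Hence $v(F)>0$, and the algorithm sets $y_F>0$.

Now let $x$ be $X$-minimal and $p\in X$. If $x_p=0$, put $G_p=\{p\}$. Otherwise, there is a set $G_p\in\mathcal F$ with $p\in G_p\subseteq X$ and $x(G_p)=v(G_p)$. Indeed, if there were none, we could lower $x_p$ by a small amount and raise all coordinates outside $X$ by the same amount.

In both cases $x$ minimizes $x(G_p)$ over $\mathbb P_+(v)$. So $x$ is optimal in (1) for $c=\sum_{p\in X}\mathbf 1^{G_p}$, where $\mathbf 1^G$ denotes the incidence vector of $G$. This $c$ has support $X$, and its greedy solution is optimal with $y_F>0$. Complementary slackness gives $x(F)=v(F)$. Thus $\mathbf 1^F/v(F)$ is $1$-effective for $X$. □

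### 2.3 Formulations of the assignment problem

Let $E$ be the edge set of the complete bipartite graph on $n$ *rows* and $n$ *columns*. For $w\in\mathbb R^E_+$, let $\operatorname{opt}(w)$ be the minimum weight of a perfect matching. A *formulation* of the assignment problem of order $n$ consists of a covering system $S$ on a set $N$ and a matrix $L\in\mathbb R_+^{N\times E}$ such that

$$\min_{x\in S}\ \langle Lw,x\rangle=\operatorname{opt}(w)\quad\text{for all }w\in\mathbb R^E_+.\tag{3}$$

The entries of $L$ are arbitrary non-negative reals. They have to be non-negative if $Lw$ is to be a non-negative cost vector for every $w\ge0$.

**Theorem 2.1** *Let $(S,L)$ be a formulation of the assignment problem of order $n$ on the ground set $N$.*

(a) *If $S$ is $1$-greedy, then $|N|\ge \frac1n\,2^{\lfloor n^{1/5}/20\rfloor}$.*

(b) *If $S$ is $\alpha$-greedy, then $|N|\ge \frac1n\,2^{\lfloor n^{1/14}/(20\sqrt\alpha)\rfloor}$.*

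The proof occupies Sects. 3–5. For the ranking model, the theorem has the following consequence.

**Corollary 2.1** *Let $(\mathcal F,v,\mu)$ be a convex structure on $N$. Assume that there are $c^0\in\mathbb R^N$, $L\in\mathbb R^{N\times E}$ and $\beta\in\mathbb R$ with*

$$v_\mu(c^0+Lw)=\operatorname{opt}(w)+\beta\quad\text{for all }w\in\mathbb R_+^E.$$

*Then $|N|\ge \frac1n\,2^{\lfloor n^{1/5}/20\rfloor}$.*

*Proof* The left-hand side is finite for all $w\ge0$, so $c^0\ge0$ and $L\ge0$. On $\mathbb R_+^N$, the functional $v_\mu$ is the optimal value of (1), and hence continuous and positively homogeneous. Replace $w$ by $\lambda w$, divide by $\lambda$ and let $\lambda\to\infty$. This gives (3) for $S=\mathbb P_+(v)$. Now apply Proposition 2.1 and Theorem 2.1(a). □

## 3 Minimal matchings

From now on, $(S,L)$ is a formulation of order $n$ and $S$ is $\alpha$-greedy. The letter $\omega$ always denotes a perfect matching.

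### 3.1 Free edges

For a set $Z\subseteq E$ of *free* edges, put

$$X(Z)=\{p\in N\mid L_{pe}>0\text{ for some }e\notin Z\}.$$

This is the support of $Lw$ for every $w\geq0$ whose zero set is $Z$. If $Z$ contains no perfect matching, then $X(Z)$ is blocking by (3). We call $\omega$ *$Z$-minimal* if there is no perfect matching $\omega'$ with $\omega'\setminus Z\subsetneq\omega\setminus Z$.

**Lemma 3.1** *For every $\omega$, there is a point $x^\omega\in S$ with $L^Tx^\omega=\mathbf 1^\omega$. Whenever $\omega$ is $Z$-minimal, this point is $X(Z)$-minimal.*

*Proof* Let $x^\omega$ attain the minimum in (3) for the weights $1$ on $\omega$ and $2$ elsewhere. Put $z=L^Tx^\omega\ge0$. Then $z(E)+z(E\setminus\omega)=n$, while (3) gives $\langle w,z\rangle\ge\operatorname{opt}(w)$ for all $w\geq0$. The choice $w=\mathbf 1^E$ shows that $z(E)=n$ and that $z$ vanishes outside $\omega$. For $e\in\omega$, the choice $w=\mathbf 1^{(E\setminus\omega)\cup\{e\}}$ then shows $z_e\ge1$. So $z=\mathbf 1^\omega$.

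Let $\omega$ be $Z$-minimal. Give weight $0$ to the edges in $Z$, weight $1$ to those in $\omega\setminus Z$, and weight $n$ to all others. Then $\omega$ is optimal, so $x^\omega$ minimizes $\langle Lw,x\rangle$ over $S$. Since $Lw$ has support $X(Z)$, the point $x^\omega$ is $X(Z)$-minimal. □

Fix these points $x^\omega$. For every $Z$ that contains no perfect matching, fix an $\alpha$-effective vector $a^Z$ for $X(Z)$. For each $p\in X(Z)$, fix an edge $e(p,Z)\notin Z$ with $L_{p,e(p,Z)}>0$.

We have no bound on the products $a^Z_px^\omega_p$ unless $\omega$ is $Z$-minimal, so we damp them. Let $\kappa(s)=\min\{s,1/s\}$ for $s>0$ and $\kappa(0)=0$, and define

$$K_p(Z,\omega)=\kappa\big(a^Z_p\,x_p^\omega/\alpha\big)\qquad(p\in N).$$

**Lemma 3.2** *The following holds for all $Z$ that contain no perfect matching and all $\omega$.*

(i) *$K_p(Z,\omega)=\langle A_p(Z),B_p(\omega)\rangle$, where $A_p(Z)$ and $B_p(\omega)$ are vectors of norm at most $1$ in a real Hilbert space.*

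(ii) *If $K_p(Z,\omega)\neq0$, then $p\in X(Z)$ and $e(p,Z)\in\omega\setminus Z$.*

(iii) *If $\omega$ is $Z$-minimal, then $1/\alpha\le\sum_pK_p(Z,\omega)\le1$.*

*Proof* For $s>0$, define $g_s\in L^2(\mathbb R)$ by $g_s(u)=\sqrt2\,s\,e^{-u}$ for $u\ge\ln s$ and $g_s(u)=0$ otherwise. Then $\langle g_s,g_{s'}\rangle=ss'/\max\{s,s'\}^2=\kappa(s/s')$. For (i), take $A_p(Z)=g_{a_p^Z/\alpha}$ and $B_p(\omega)=g_{1/x^\omega_p}$, using the zero vector if $a^Z_p=0$ or $x^\omega_p=0$, respectively.

In (ii), we have $a^Z_p>0$ and $x^\omega_p>0$. So $L^Tx^\omega=\mathbf 1^\omega$ is positive on $e(p,Z)$.

In (iii), Lemma 3.1 gives $1\le\langle a^Z,x^\omega\rangle\le\alpha$. So all arguments of $\kappa$ lie in $[0,1]$, where $\kappa$ is the identity. □

### 3.2 Colourings and flows

Let $k\ge3$ and $m\ge1$ be integers with $n\ge k(2m+1)$. We use the colours $j^+$ and $j^-$ for $j\in[k]=\{1,\dots,k\}$, and a *neutral* colour $0$. A *colouring* $\chi$ of the rows and columns must give

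- the colour $j^+$ to $m+1$ rows and $m$ columns,
- the colour $j^-$ to $m$ rows and $m+1$ columns,
- the colour $0$ to the remaining $n-k(2m+1)$ rows and as many columns.

An edge has *type* $(\lambda,\lambda')$ if its row has colour $\lambda$ and its column has colour $\lambda'$. Let $Z(\chi)$ consist of the monochromatic edges and the edges of the types $(j^-,j^+)$, $j\in[k]$. The $m+1$ rows of colour $j^+$ have only $m$ neighbours in $Z(\chi)$. So $Z(\chi)$ contains no perfect matching.

The *table* $T(\chi,\omega)$ is the matrix that counts the edges of $\omega$ of each type. Its row and column sums are the sizes of the colour classes, so it is determined by its off-diagonal entries. Every non-negative integer matrix with these sums is a table. The pairs $(\chi,\omega)$ with a given table form one orbit under the permutations of the rows and of the columns.

A *flow* is a matrix $h\in\mathbb Z_+^{k\times k}$ such that

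$$\deg_j(h):=\sum_ih_{ji}=\sum_ih_{ij}\ \ge1\qquad\text{for all }j\in[k].$$

We view $h$ as a circulation on the node set $[k]$, with loops allowed. The zero matrix is not a flow. If all degrees are at most $m+1$, then $h$ determines a table $T_h$. Its only non-zero off-diagonal entries are

$$T_h(i^+,j^-)=h_{ij},\qquad T_h(j^-,j^+)=\deg_j(h)-1,$$

and its diagonal entries at $j^+$ and $j^-$ equal $m+1-\deg_j(h)$. We call $h$ *reduced* if every directed cycle in its support, including every loop, passes through a node of degree $1$.

**Lemma 3.3** *If $h$ is reduced and $T(\chi,\omega)=T_h$, then $\omega$ is $Z(\chi)$-minimal.*

*Proof* Put $Z=Z(\chi)$ and assume $\omega'\setminus Z\subseteq\omega\setminus Z$. Apart from monochromatic edges, $\omega'$ consists of some number $h'_{ij}\le h_{ij}$ of edges of type $(i^+,j^-)$ and some number $f_j$ of edges of type $(j^-,j^+)$. Comparing the numbers of rows and columns of colour $j^+$ gives $\sum_ih'_{ji}=f_j+1$. The colour $j^-$ gives $\sum_ih'_{ij}=f_j+1$.

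So $h'$ is a flow, and $h-h'$ is a non-negative circulation that avoids all nodes of degree $1$ in $h$. Since $h$ is reduced, $h'=h$. Hence $\omega'\setminus Z=\omega\setminus Z$. □

## 4 Tables and polynomials

The aim of this section is the following statement, in which matchings no longer occur.

**Proposition 4.1** *Let $k\ge3$, $b\geq1$, $d\ge1$ and $R\ge2$ be integers with $n\ge360\,k^2bR$, and put $\varepsilon=2k^2|N|R^{-d}$. Then there is a real polynomial $q$ of degree at most $d$ in the $k^2$ variables $h_{ij}$ such that $q(0)=0$ and*

$$1/\alpha-\varepsilon\ \le\ q(h)\ \le\ 1+\varepsilon$$

*for every reduced flow $h$ with entries at most $b$.*

Throughout the section, we set $\ell=9(R+1)$ and $m=6kb\ell$. Then $n\ge25k^2b\ell$, so at least $12k^2b\ell$ rows are neutral. A flow with entries at most $2b$ has degrees at most $2kb\le m$, so its table is defined.

### 4.1 Averaging

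**Lemma 4.2** *There are real functions $\varphi_{ij}$ on the set of tables, for $i,j\in[k]$, with the following properties.*

(i) *For each $(i,j)$, there are vectors $A(\chi)$ and $B(\omega)$ of norm at most $\sqrt{|N|}$ with $\varphi_{ij}(T(\chi,\omega))=\langle A(\chi),B(\omega)\rangle$.*

(ii) *$\varphi_{ij}(T_h)=0$ if $h_{ij}=0$.*

(iii) *$1/\alpha\le\sum_{i,j}\varphi_{ij}(T_h)\le1$ if $h$ is reduced.*

*Proof* Let $K_{ij}(\chi,\omega)$ be the sum of $K_p(Z(\chi),\omega)$ over those $p\in X(Z(\chi))$ for which $e(p,Z(\chi))$ has type $(i^+,j^-)$. The set of these $p$ depends only on $\chi$. Replace $A_p(Z(\chi))$ by zero for all other $p$, and concatenate the vectors of Lemma 3.2(i). This writes $K_{ij}$ as an inner product of vectors of norm at most $\sqrt{|N|}$.

Let $\varphi_{ij}(T)$ be the average of $K_{ij}$ over the orbit with table $T$. With $\Gamma$ the group of row and column permutations, we have

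$$\varphi_{ij}(T(\chi,\omega))=\frac1{|\Gamma|}\sum_{g\in\Gamma}K_{ij}(g\chi,g\omega).$$

Concatenating once more and scaling both vectors by $|\Gamma|^{-1/2}$ proves (i). Property (ii) follows from Lemma 3.2(ii).

If $T(\chi,\omega)=T_h$, then every edge of $\omega\setminus Z(\chi)$ has one of the types $(i^+,j^-)$. So $\sum_{i,j}K_{ij}=\sum_pK_p$ on this orbit, again by Lemma 3.2(ii). Lemmas 3.2(iii) and 3.3 now give (iii). □

We extend each $\varphi_{ij}$ by zero to integer matrices that are not tables.

### 4.2 Adding cycles

A cyclic sequence $\gamma$ of distinct colours defines a matrix, also denoted by $\gamma$. It has the entry $1$ for each pair of consecutive colours and the entry $-1$ on the diagonal for each colour of $\gamma$. Adding it to a table preserves the row and column sums.

Let $h$ be a flow with entries at most $2b$. We use the following cycles, with non-negative multiplicities $u_\gamma(h)$.

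| cycle $\gamma$ | multiplicity $u_\gamma(h)$ |
|---|---|
| $(0,i^+,j^-)$ for $i,j\in[k]$ | $2b-h_{ij}$ |
| $(0,j^-,j^+)$ for $j\in[k]$ | $2kb-\deg_j(h)$ |
| $(0,j^+)$ and $(0,j^-)$ for $j\in[k]$ | $\deg_j(h)$ |

The multiplicities are affine functions of $h$. They sum to $4k^2b$, and those of the cycles through a given non-neutral colour sum to at most $4kb$. The point of this choice is that

$$T^*=T_h+\sum_\gamma u_\gamma(h)\,\gamma$$

does not depend on $h$. Indeed, $T^*$ has the entry $2b$ at $(i^+,j^-)$ and the entry $2kb-1$ at $(j^-,j^+)$. It has the entry $2kb$ at $(0,j^\pm)$ and $(j^\pm,0)$, and all other off-diagonal entries vanish.

Write $(\nabla_\gamma\varphi)(T)=\varphi(T)-\varphi(T-\gamma)$. For $\varphi=\varphi_{ij}$, consider the univariate polynomial

$$\Psi_h(z)=\Big(\prod_\gamma(1-z\nabla_\gamma)^{u_\gamma(h)}\,\varphi\Big)(T^*).$$

It satisfies $\Psi_h(1)=\varphi(T_h)$.

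**Lemma 4.3** *$|\Psi_h(z)|\le|N|$ for all complex $z$ with $|z|\le R$.*

*Proof* Let $\mathcal U$ be the multiset that contains $u_\gamma(h)$ copies of each cycle $\gamma$, and put $\theta=1-z$. Then $|\theta|\le\ell/9$ and

$$\Psi_h(z)=\sum_{I\subseteq\mathcal U}\theta^{|I|}(1-\theta)^{|\mathcal U\setminus I|}\ \varphi\Big(T_h+\sum_{\gamma\in I}\gamma\Big),\tag{4}$$

where different copies of a cycle count as different members of $\mathcal U$. We realize the tables in (4) by changing the matching and the colouring independently of each other.

*Slots.* Start from a pair $(\chi_0,\omega_0)$ with table $T_h$. A *slot* for the cycle $\gamma=(0,\lambda_1,\dots,\lambda_r)$, $r\in\{1,2\}$, consists of monochromatic edges of $\omega_0$. It has $r+1$ neutral edges $e_0,\dots,e_r$, and one edge $e'_a$ of colour $\lambda_a$ for each $a=1,\dots,r$.

Give each member of $\mathcal U$ its own $\ell$ slots, with all slots disjoint. This takes at most $12k^2b\ell$ neutral edges and at most $4kb\ell\le m+1-\deg_j(h)$ edges of each colour $j^\pm$, so it is possible.

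Each slot has two bits $\xi$ and $\eta$.

- If $\xi=1$, we change the matching. The row of $e_a$ is matched to the column of $e_{a+1}$, with indices modulo $r+1$.
- If $\eta=1$, we change the colouring. For $a=1,\dots,r$, both ends of $e_a$ get the colour $\lambda_a$, and both ends of $e'_a$ become neutral.

The sizes of the colour classes do not change. The slot adds $\gamma$ to the table if $\xi=\eta=1$, and leaves the table unchanged otherwise. The resulting matching depends only on the vector $\boldsymbol\xi$ of all $\xi$-bits, and the colouring only on the vector $\boldsymbol\eta$ of all $\eta$-bits.

*Weights.* Consider the following matrices, indexed by the two bits of a slot:

$$\nu=\frac13\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad \Delta=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

On the $\ell$ slots of one member of $\mathcal U$, use the weights

$$W_1=\nu^{\otimes\ell}+\frac\theta\ell\sum_{a=1}^{\ell}\nu^{\otimes(a-1)}\otimes\Delta\otimes\nu^{\otimes(\ell-a)}.$$

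Configurations in which two of these slots have $\xi=\eta=1$ get weight zero. Those with exactly one such slot have total weight $\theta$, and those with none have total weight $1-\theta$. Let $W$ be the tensor product of these matrices over all members of $\mathcal U$. By (4) and Lemma 4.2(i),

$$\Psi_h(z)=\sum_{\boldsymbol\xi,\boldsymbol\eta}W(\boldsymbol\xi,\boldsymbol\eta)\,\big\langle A(\chi_{\boldsymbol\eta}),B(\omega_{\boldsymbol\xi})\big\rangle.\tag{5}$$

*Norms.* Let $D=\operatorname{diag}(2/3,1/3)$. The vectors $f_0=(\sqrt{2/3},\sqrt{1/3})^T$ and $f_1=(\sqrt{1/3},-\sqrt{2/3})^T$ are orthonormal, and

$$D^{-1/2}\nu D^{-1/2}=f_0f_0^T-\tfrac12f_1f_1^T,\qquad D^{-1/2}\Delta D^{-1/2}=\tfrac92f_1f_1^T.$$

Multiply $W_1$ on both sides by $(D^{-1/2})^{\otimes\ell}$. The result is diagonal in the orthonormal basis of tensor products of $f_0$ and $f_1$. On a product with $a$ factors $f_1$, its eigenvalue is

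$$\Big(-\frac12\Big)^a+\frac{9\theta}{2\ell}\,a\Big(-\frac12\Big)^{a-1}.$$

This equals $1$ for $a=0$. For $a\ge1$, its modulus is at most $\frac12+\frac{9|\theta|}{2\ell}\le1$.

Hence $W=\Pi^{1/2}\widetilde W\Pi^{1/2}$, where $\widetilde W$ has operator norm at most $1$ and $\Pi$ is the diagonal matrix of a probability distribution on the bit vectors. Apply this bound to each coordinate of the inner product in (5), and then use the Cauchy–Schwarz inequality. We obtain

$$|\Psi_h(z)|\le\big(\mathbb E_\Pi\|A(\chi_{\boldsymbol\eta})\|^2\big)^{1/2}\big(\mathbb E_\Pi\|B(\omega_{\boldsymbol\xi})\|^2\big)^{1/2}\le|N|.\qquad\square$$

### 4.3 Proof of Proposition 4.1

Fix $(i,j)$. The coefficient of $z^a$ in $\Psi_h$ is

$$(-1)^a\sum_{\sum_\gamma a_\gamma=a}\ \prod_\gamma\binom{u_\gamma(h)}{a_\gamma}\cdot\Big(\prod_\gamma\nabla_\gamma^{a_\gamma}\varphi_{ij}\Big)(T^*).$$

The last factor does not depend on $h$, and the $u_\gamma$ are affine. So this coefficient is a polynomial of degree at most $a$ in $h$. Let $q_{ij}(h)$ be the sum of these polynomials for $a=0,\dots,d$.

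By Lemma 4.3 and Cauchy's estimate, the coefficient of $z^a$ has modulus at most $|N|R^{-a}$. Since $\Psi_h(1)=\varphi_{ij}(T_h)$ and $R\ge2$, it follows that

$$|\varphi_{ij}(T_h)-q_{ij}(h)|\le|N|R^{-d}\tag{6}$$

for all flows $h$ with entries at most $2b$.

It remains to remove the constant term. Choose a node $l\notin\{i,j\}$. Let $\Phi_{ij}$ be the linear map that reroutes the arc $(i,j)$ through $l$: it adds $h_{ij}$ to the entries $(i,l)$ and $(l,j)$ and sets the entry $(i,j)$ to zero. If $h$ is a flow with entries at most $b$, then $\Phi_{ij}h$ is a flow with entries at most $2b$. Moreover, $\varphi_{ij}$ vanishes on its table by Lemma 4.2(ii). Put

$$q(h)=\sum_{i,j}\big(q_{ij}(h)-q_{ij}(\Phi_{ij}h)\big).$$

Then $q(0)=0$. By (6), $q(h)$ differs from $\sum_{i,j}\varphi_{ij}(T_h)$ by at most $\varepsilon$ for every flow $h$ with entries at most $b$. Lemma 4.2(iii) completes the proof. □

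## 5 Flowers

We now exhibit a two-parameter family of reduced flows whose formal continuation contains the zero matrix.

Fix an integer $r\ge1$. A *flower* with $t\ge1$ petals has *core* nodes $c_1,\dots,c_r$ and *petal* nodes $p_1,\dots,p_t$. Each core arc $(c_a,c_{a+1})$, $a<r$, carries $t$ units. Each petal arc $(c_r,p_a)$ or $(p_a,c_1)$ carries one unit.

For integers $s\ge0$ and $t\ge1$ with $s(r+t)\le k$, let $h(s,t)$ consist of $s$ node-disjoint flowers with $t$ petals each, together with a unit loop at each of the remaining $k-s(r+t)$ nodes. Petal nodes and loop nodes have degree $1$, and the cores are paths. So $h(s,t)$ is a reduced flow. Its entries are at most $t$, and at most $1$ if $r=1$.

**Lemma 5.1** *Let $q$ be a polynomial of degree at most $d$ with $q(0)=0$. The average of $q$ over all $k!$ relabellings of $h(s,t)$ is given by a polynomial $Q(s,t)$ that has degree at most $d$ in each variable and satisfies $Q(k/r,0)=0$.*

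*Proof* It suffices to treat a monomial of degree between $1$ and $d$. View it as a digraph with at most $d$ arcs, counted with multiplicity, on a node set $V$ without isolated nodes. Up to a factor that does not depend on $s$ and $t$, its average is the sum of its values over all injective maps of $V$ into the nodes of $h(s,t)$.

Group these maps by their *shape*. The shape specifies which nodes of $V$ go to loops and how the others are partitioned into flowers. For each of the latter nodes, it also specifies whether the node goes to a petal or to the core, and to which core position. The possible shapes do not depend on $s$ and $t$.

Consider a shape with $a$ loop nodes and $f$ flowers, where the flowers receive $g_1,\dots,g_f$ petal nodes. If some arc of the monomial is not sent to an arc of the flow, the shape contributes zero. Otherwise, it contributes

$$\big(k-s(r+t)\big)_a\ (s)_f\ (t)_{g_1}\cdots(t)_{g_f}\ t^{\,g_0}.\tag{7}$$

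Here $(x)_a=x(x-1)\cdots(x-a+1)$, and $g_0$ counts the arcs sent to core arcs, with multiplicity.

Every loop node and every flower of the shape receives at least one arc, so $a+f\le d$. Every petal node is incident with a petal arc, and no arc serves two petal nodes. So $a+g_0+\dots+g_f\le d$. This gives the degree bounds.

Since the monomial has at least one arc, one of $a,g_0,\dots,g_f$ is positive. Hence (7) is divisible by $k-s(r+t)$ or by $t$, and both vanish at $(k/r,0)$. □

We also need a standard consequence of Markov's inequality (*cf.* Ehlich and Zeller [7]). That inequality states that a real polynomial $f$ of degree at most $d$ satisfies $\max|f'|\le(2d^2/M)\max|f|$ on an interval of length $M$.

**Lemma 5.2** *Let $M\ge2d^2$ be an integer and $f$ a real polynomial of degree at most $d$ with $|f|\le C$ on $\{0,1,\dots,M\}$. Then $|f(M+1)-f(M)|\le8Cd^2/M$.*

*Proof* Let $C'$ be the maximum of $|f|$ on $[0,M]$ and put $u=2d^2/M\le1$. Every point of the interval is within $1/2$ of an integer, so $C'\le C+uC'/2$ and hence $C'\le2C$. Repeated use of Markov's inequality gives $|f^{(a)}(M)|\le u^aC'$. Taylor's formula now yields $|f(M+1)-f(M)|\le C'(e^u-1)\le4Cu$. □

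*Proof of Theorem 2.1* In each part, let $d$ be the exponent of $2$ in the claimed bound. We may assume $d\ge1$, since $N\neq\emptyset$.

(a) Choose

$$r=1,\qquad k=d(d+2),\qquad b=1,\qquad R=22(d+2).$$

Then $360k^2bR\le7920\cdot27\,d^5\le(20d)^5\le n$. Proposition 4.1 with $\alpha=1$ and Lemma 5.1 give a polynomial $Q$ with $Q(k,0)=0$ and

$$|Q(s,t)-1|\le\varepsilon\qquad\text{for }s\in\{0,\dots,d\},\ t\in\{1,\dots,d+1\}.$$

We apply Lagrange interpolation to $Q-1$ in both variables. For the passage from $t=1,\dots,d+1$ to $t=0$, the absolute values of the coefficients sum to $2^{d+1}-1$. For the passage from $s=0,\dots,d$ to $s=k$, they sum to at most

$$\sum_{a=0}^d\frac{k^d}{a!\,(d-a)!}=\frac{(2k)^d}{d!}\le\big(2e(d+2)\big)^d.$$

Since $8e<22$, we obtain

$$1\le2\varepsilon\big(4e(d+2)\big)^d\le2\varepsilon(R/2)^d=4k^2|N|\,2^{-d}.$$

The claim follows from $4k^2\le n$.

(b) Put $M=\lceil64\alpha d^2\rceil$ and choose

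$$r=M(M+1),\qquad k=M(M+1)^2,\qquad b=M+1,\qquad R=2.$$

Then $360k^2bR\le720(66\alpha d^2)^7\le(400\alpha d^2)^7\le n$. The flows $h(s,t)$ exist for all $s\in\{0,\dots,M\}$ and $t\in\{1,\dots,M+1\}$, and $k/r=M+1$.

Suppose that $\varepsilon\le1/(2\alpha)$. Proposition 4.1 and Lemma 5.1 then give a polynomial $Q$ with $Q(M+1,0)=0$ whose values on this grid lie in $[1/(2\alpha),3/2]$. Put $\delta=8d^2/M\le1/(8\alpha)$. Lemma 5.2, applied to $t\mapsto Q(s,M+1-t)$, yields

$$|Q(s,0)-Q(s,1)|\le\tfrac32\delta\qquad\text{for }s=0,\dots,M.$$

In particular, $|Q(s,0)|\le2$ for these $s$. A second application, to $s\mapsto Q(s,0)$, gives $|Q(M+1,0)-Q(M,0)|\le2\delta$. Therefore

$$0=Q(M+1,0)\ge Q(M,1)-\tfrac72\delta\ge\frac1{2\alpha}-\frac7{16\alpha}>0,$$

a contradiction.

So $\varepsilon>1/(2\alpha)$, that is, $|N|>2^d/(4\alpha k^2)$. The claim follows from $4\alpha k^2\le4bk^2\le n$. □

## 6 Examples

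### 6.1 Upper bounds

Greedy formulations of the assignment problem exist at both ends of the range.

*Example 6.1 (Exact formulation)* Take the subsets $J$ of the columns as the nodes of a digraph. For every column $j\notin J$, introduce an arc from $J$ to $J\cup\{j\}$, whose cost is the weight of the edge between row $|J|+1$ and column $j$. The paths from the empty set to the full set correspond to the perfect matchings. The directed cuts $\delta^+(\cdot)$ separating these two nodes, with $v=1$, form a convex structure on which the greedy algorithm is Dijkstra's algorithm [8, Sect. 6.4.1]. So the smallest ground set in Corollary 2.1 has a size between $2^{\Omega(n^{1/5})}$ and $n2^{n-1}$.

*Example 6.2 (Ratio $n$)* Let $N=E$, let $L$ be the identity, and let $S$ consist of the vectors that dominate the incidence vector of a perfect matching. For every blocking set $X$, the vector $\mathbf 1^X$ is $n$-effective. So the least $\alpha$ that can be achieved with polynomially many elements lies between $n^{1/7-o(1)}$ and $n$.

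### 6.2 Other problems

Formulations of other minimization problems with non-negative weights are defined as in (3). They can be composed with non-negative linear maps that preserve the optimal value.

**Corollary 6.1** *Both bounds of Theorem 2.1 hold for formulations of the minimum weight perfect matching problem in $K_{2n}$ and of the asymmetric travelling salesman problem on $2n$ cities.*

*Proof* Split the $2n$ nodes into rows and columns. Give every edge or arc within one side the weight $w(E)$, which is at least $\operatorname{opt}(w)$. For matchings, keep the weights $w$ between the sides. For tours, give the weights $w$ to the arcs from rows to columns and weight zero to the reverse arcs. In both cases the optimal value is $\operatorname{opt}(w)$, and the new weights are non-negative linear functions of $w$. □

The assignment problem is itself a minimum cost flow problem and an intersection problem for two partition matroids. Hence the bounds apply to these classes as well. Each of the two matroids is greedy on its own. So Edmonds' intersection theorem [6] cannot be reduced to the ranking model by an affine reduction of polynomial size as in Corollary 2.1.

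*Remark* Three things are not covered by Theorem 2.1. First, the optimal value of the formulation must equal $\operatorname{opt}(w)$ up to a constant. We do not treat reductions that subtract a linear function of $w$ afterwards. Second, we do not treat greedy algorithms for packing constraints. Third, part (b) concerns guarantees that rest on effective inequalities, and says nothing about an algorithm whose ratio is established by a different analysis.
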